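# A SHORT DUAL APPROACH TO SINGULAR OPTIMAL CONTROL PROBLEMS FOR QUASI-VARIATIONAL EVOLUTION INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of two theorems of Kenmochi, Shirakawa and Yamazaki on doubly nonlinear quasi-variational inclusions: optimal controls exist, and they are approximated by penalized problems. We work under their assumptions, namely a coercive Mosco-continuous dissipation potential, a coercive quadratic energy, and a Lipschitz, weakly-to-strongly continuous perturbation. After passing to the conjugate potential, the key limit can be taken pointwise in time. We also show that their further convergence assertion, for a viscous approximation, is false as stated. It holds if the smoothness bounds on the auxiliary control are relaxed fast enough.

*AMS Subject Classification:* 35K90, 35K55, 49J20.

*Keywords:* quasi-variational, doubly nonlinear, conjugate function, singular optimal control.

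## 1 Introduction

The subject of this paper is the optimal control of a doubly nonlinear inclusion which may have several solutions for one control.

Let $V$ be a real reflexive Banach space, densely and compactly embedded in a Hilbert space $H$. Then $V\hookrightarrow H\hookrightarrow V^*$, both embeddings are compact, and all three spaces are separable. Given $0<T<\infty$ and $u_0\in V$, the state system is
$$
\begin{cases}\partial_*\psi^t(u;u'(t))+\partial_*\varphi^t(u;u(t))+g(u;t,u(t))\ni f(t)\ \text{ in }V^*,\ \text{ a.a. }t\in(0,T),\\ u(0)=u_0.\end{cases}\tag{1.1}
$$
The assumptions on $\psi^t,\varphi^t,g$ are listed in Section 2. Write $\mathcal S(f)$ for the set of solutions, and $\|\cdot\|$ for the norm of $L^2(0,T;V)$ or of $L^2(0,T;V^*)$. Fix $M>0$ and $u_{ad}\in L^2(0,T;V)$, and put
$$
\mathcal F_M:=\{f\ ;\ |f|_{W^{1,2}(0,T;V^*)}\le M,\ |f|_{L^2(0,T;H)}\le M\},
$$
$$
\pi_f(u):=\tfrac12\|u-u_{ad}\|^2+\tfrac12\|f\|^2,\qquad J(f):=\inf_{u\in\mathcal S(f)}\pi_f(u).
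$$

**Problem (OP):** Minimize $J$ over $\mathcal F_M$.

Inclusions with a subdifferential acting on $u'$ were studied by P. Colli–A. Visintin [4] and P. Colli [3], among others. Their control in the absence of uniqueness was considered by M. H. Farshbaf-Shaker–N. Yamazaki [6] and N. Kenmochi–K. Shirakawa–N. Yamazaki [8]. The latter authors proved in [10, Theorems 4.1 and 5.1] that (OP) is solvable and is the limit of penalized problems. Their proof imports solvability and convergence theorems for the state system from [7, 9]. Our account of [7, 8, 9] follows the one in [10].

General existence theories based on the conjugate dissipation potential are due to A. Mielke–R. Rossi–G. Savaré [12], A. Bacho–E. Emmrich–A. Mielke [2] and A. Pinzi–F. Riva–G. Savaré [14]. They require the potential to be finite, at least near the origin. This is not assumed for (1.1), and it fails for the gradient constraints treated in [10].

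Our contributions are the following.

(a) We prove [10, Theorems 4.1 and 5.1] in full, together with the solvability and convergence results behind them, using only textbook tools.

(b) We prove [10, Theorem 5.2(I)], on a second, viscous approximation. We disprove [10, Theorem 5.2(II)] and prove a corrected version.

The simplification comes from one observation. The velocities of a sequence of solutions converge only weakly in $L^2(0,T;V)$, whereas the forces converge weakly *at almost every time*. The conjugate of $\psi^t$ is finite and is evaluated at the forces, so Mosco convergence can be applied for each $t$ separately. Dominated convergence and Gronwall's lemma then give strong convergence of the states. We need no energy identity, no time derivative of $\varphi^t$, and no convergence theory for integral functionals. The resulting Proposition 3.1 covers every limit of solutions in the paper.

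Several ingredients are borrowed. Existence by viscosity and a fixed point is the scheme of [9]. The approximate control problems, and the choice $h=u'$ in Section 5, come from [8, 10]. Lemmas 3.1(iii) and 3.2 are elementary cases of results of H. Attouch [1] and U. Mosco [13]. Testing by the derivative of a difference is the classical uniqueness argument for a linear symmetric operator (cf. [4]), and the penalty argument goes back to R. Courant [5].

Section 2 contains the assumptions and the solvability statement, which is proved in Section 3 along with the convergence result. Sections 4 and 5 treat (OP) and its approximations. Section 6 gives the counterexample.

### Notation

The pairing of $V^*$ and $V$ is $\langle\cdot,\cdot\rangle$, and $\rightharpoonup$ denotes weak convergence. For a proper, l.s.c., convex function $\phi$ on $V$, its subdifferential is $\partial_*\phi$ and its conjugate is $\phi^*(\zeta):=\sup_z\{\langle\zeta,z\rangle-\phi(z)\}$. Recall that
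$$
\xi\in\partial_*\phi(z)\iff\phi^*(\xi)+\langle\zeta-\xi,z\rangle\le\phi^*(\zeta)\quad\forall\zeta\in V^*.\tag{1.2}
$$
Mosco convergence $\phi_n\to\phi$ means:

- (M1) along any subsequence, $z_n\rightharpoonup z$ implies $\liminf\phi_n(z_n)\ge\phi(z)$;
- (M2) if $\phi(z)<\infty$, there are $z_n\to z$ with $\phi_n(z_n)\to\phi(z)$.

We use Aubin's theorem [11, Chapter 1, Section 5] in this form: if $Y\hookrightarrow Z$ is a compact embedding of reflexive spaces, then bounded subsets of $L^2(0,T;Y)\cap W^{1,2}(0,T;Z)$ are relatively compact in $L^2(0,T;Z)$. Subsequences are not relabeled.

## 2 Assumptions and solvability of (1.1)

Let $\psi_0^t$ be proper, l.s.c. and convex on $V$, Mosco continuous in $t\in[0,T]$, and such that
$$
\psi_0^t(z)\ge C_1|z|_V^2-C_2\tag{2.1}
$$
with $C_1,C_2>0$. Put
$$
\mathcal W_R:=\Big\{w\in W^{1,2}(0,T;V)\ ;\ w(0)=u_0,\ \int_0^T\psi_0^t(w'(t))\,dt\le R\Big\},\qquad D_0:=\bigcup_{R>0}\mathcal W_R,
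$$
and assume $D_0\neq\emptyset$. We give $\mathcal W_R$ the metric of $C([0,T];H)$. By "$w_n\to w$ in $D_0$" we mean convergence within one $\mathcal W_R$.

The integrand above is measurable, since $(t,z)\mapsto\psi_0^t(z)$ is l.s.c. by (M1). By Fatou's lemma and convexity, the integral is weakly l.s.c. in $w'\in L^2(0,T;V)$. Hence (2.1) and the Ascoli–Arzelà theorem show that **$\mathcal W_R$ is convex and compact**. Moreover, convergence in $\mathcal W_R$ implies weak convergence in $W^{1,2}(0,T;V)$, and weak convergence in $V$ at every time.

The following conditions are in force throughout, for all $w\in D_0$, $s,t\in[0,T]$ and $z\in V$. The constants and majorants do not depend on $w$.

*(Assumption (ψ))* The function $\psi^t(w;\cdot)$ is proper, l.s.c. and convex, and:

- (ψ1) $\psi^{t_n}(w_n;\cdot)\to\psi^t(w;\cdot)$ in the sense of Mosco if $t_n\to t$ and $w_n\to w$ in $D_0$;
- (ψ2) $\psi^t(w;z)\ge\psi_0^t(z)$;
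- (ψ3) $0\in\partial_*\psi^t(w;0)$ and $\psi^t(w;0)\le c_\psi(t)$, where $0\le c_\psi\in L^1(0,T)$.

*(Assumption (φ))* The function $\varphi^t(w;\cdot)$ is non-negative, finite, continuous and convex, and:

- (φ1) $A_w(t):=\partial_*\varphi^t(w;\cdot)$ is a linear operator $V\to V^*$ of norm at most $C_3$;
- (φ2) $\varphi^t(w_n;\cdot)\to\varphi^t(w;\cdot)$ in the sense of Mosco if $w_n\to w$ in $D_0$;
- (φ3) $\varphi^0(w;0)=0$ and $\varphi^0(w;z)\ge C_4|z|_V^2$, where $C_4>0$;
- (φ4) $|\varphi^t(w;z)-\varphi^s(w;z)|\le|\alpha(t)-\alpha(s)|\,\varphi^s(w;z)$, where $\alpha\in W^{1,1}(0,T)$.

*(Assumption (g))* The map $g(w;t,z)\in V^*$ is strongly measurable in $t$, and:

- (g1) $g(w_n;t,z_n)\to g(w;t,z)$ in $V^*$ if $w_n\to w$ in $D_0$ and $z_n\rightharpoonup z$ in $V$;
- (g2) $g(w;t,\cdot)$ is Lipschitz with constant $L_g$;
- (g3) $|g(w;t,0)|_{V^*}\le g_0(t)$ for a.a. $t$, where $g_0\in L^2(0,T)$.

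These are the assumptions of [10], except that we do not need uniform convexity of $V$ and $V^*$, or causal dependence on $w$.

Fix $v_0\in D_0$ and put $F_0:=A_{v_0}(0)$. For $\varepsilon\in[0,1]$ let
$$
\psi_\varepsilon^t(w;z):=\psi^t(w;z)+\varepsilon\varphi^0(v_0;z),\qquad\text{so that}\quad\partial_*\psi^t_\varepsilon(w;\cdot)=\partial_*\psi^t(w;\cdot)+\varepsilon F_0 .
$$

**Definition 2.1.** For $w\in D_0$ and $f\in L^2(0,T;V^*)$, let $\mathcal S^\varepsilon(w,f)$ be the set of $u\in W^{1,2}(0,T;V)$ with $u(0)=u_0$ and
$$
\xi(t):=f(t)-A_w(t)u(t)-g(w;t,u(t))\in\partial_*\psi_\varepsilon^t(w;u'(t))\quad\text{for a.a. }t.\tag{2.2}
$$
We put $\mathcal S(w,f):=\mathcal S^0(w,f)$ and $\mathcal S(f):=\{u\in D_0\ ;\ u\in\mathcal S(u,f)\}$.

**Proposition 2.1.** *Let $w\in D_0$ and $f\in L^2(0,T;V^*)$. For $\varepsilon\in(0,1]$ the set $\mathcal S^\varepsilon(w,f)$ has exactly one element. The sets $\mathcal S(w,f)$ and $\mathcal S(f)$ are non-empty.*

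The proof is at the end of the next section.

## 3 Auxiliary results and convergence of solutions

**Lemma 3.1.** (i) *$A_w(t)$ is symmetric and norm continuous in $t$, and*
$$
\varphi^t(w;z)=\tfrac12\langle A_w(t)z,z\rangle\ge c_0|z|_V^2,\qquad c_0:=C_4/(1+|\alpha'|_{L^1(0,T)}).
$$
(ii) *For $e\in W^{1,2}(0,T;V)$, the function $y(t):=\varphi^t(w;e(t))$ is absolutely continuous, and $y'\le|\alpha'|y+\langle A_we,e'\rangle$ a.e.*

(iii) *If $w_n\to w$ in $D_0$, then $A_{w_n}(t)z\to A_w(t)z$ in $V^*$ for all $t$ and $z$.*

*Proof.* (i) By (φ3) and (φ4), $\varphi^t(w;0)=0$ and the lower bound holds. Integrating the derivative $A_w(t)$ along $[0,z]$ gives the formula, and differentiating the formula gives symmetry. Continuity follows from (φ4) by polarization.

(ii) Write
$$
y(t)-y(s)=[\varphi^t(w;e(t))-\varphi^s(w;e(t))]+[\varphi^s(w;e(t))-\varphi^s(w;e(s))].
$$
By (φ4) and (φ1), this is bounded in modulus by a constant times $|\alpha(t)-\alpha(s)|+|e(t)-e(s)|_V$. So $y$ is absolutely continuous. Now divide by $t-s$ and let $t\downarrow s$, using (φ4) for the first bracket.

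(iii) Fix $t,z$ and abbreviate to $\varphi_n,A_n,\varphi,A$. The $\varphi_n$ are equi-Lipschitz on bounded sets, so (M2) gives $\varphi_n(z)\to\varphi(z)$. Let $\ell:=\limsup|A_nz-Az|_{V^*}$. Along a subsequence there are $y_n\rightharpoonup y$ with $|y_n|_V\le1$ and $\langle A_nz-Az,y_n\rangle\to\ell$. For $s>0$, (M1) gives
$$
\varphi(z)-s\langle Az,y\rangle\le\varphi(z-sy)\le\liminf\varphi_n(z-sy_n)\le\varphi(z)-s\langle Az,y\rangle-s\ell+\tfrac12C_3s^2 .
$$
Letting $s\downarrow0$, we get $\ell=0$. □

Let $\chi^t_{\varepsilon,w}$ be the conjugate of $\psi_\varepsilon^t(w;\cdot)$. By (2.1) and (ψ2), the supremum defining it is attained. Together with (ψ3), they also give
$$
-c_\psi(t)\le\chi^t_{\varepsilon,w}(\zeta)\le\frac{|\zeta|_{V^*}^2}{4C_1}+C_2 .\tag{3.1}
$$

**Lemma 3.2.** *Let $\varepsilon_n\to\varepsilon$ in $[0,1]$, $t_n\to t$, and $w_n\to w$ in $D_0$. Write $\chi_n:=\chi^{t_n}_{\varepsilon_n,w_n}$ and $\chi:=\chi^t_{\varepsilon,w}$. If $\zeta_n\rightharpoonup\zeta$ in $V^*$, then $\liminf\chi_n(\zeta_n)\ge\chi(\zeta)$. If $\zeta_n\to\zeta$, then $\chi_n(\zeta_n)\to\chi(\zeta)$. In particular, $\chi^t_{\varepsilon,w}(\zeta)$ is continuous in $(t,\zeta)$.*

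*Proof.* The function $\varphi^0(v_0;\cdot)$ is continuous, weakly l.s.c. and bounded on bounded sets. So by (ψ1), $\phi_n:=\psi_{\varepsilon_n}^{t_n}(w_n;\cdot)$ converges to $\phi:=\psi^t_\varepsilon(w;\cdot)$ in the sense of Mosco. If $\phi(z)<\infty$ and $z_n$ is given by (M2), then
$$
\chi_n(\zeta_n)\ge\langle\zeta_n,z_n\rangle-\phi_n(z_n)\to\langle\zeta,z\rangle-\phi(z).
$$
This proves the first claim.

Next let $\zeta_n\to\zeta$, and choose $z_n$ with $\chi_n(\zeta_n)=\langle\zeta_n,z_n\rangle-\phi_n(z_n)$. These values are bounded below by the first claim, so $\{z_n\}$ is bounded by coercivity. Take a subsequence realizing $\limsup\chi_n(\zeta_n)$, with $z_n\rightharpoonup z$. By (M1), this upper limit is at most $\langle\zeta,z\rangle-\phi(z)\le\chi(\zeta)$. □

**Lemma 3.3.** *There is $N_1>0$, independent of $\varepsilon,w,f$, such that every $u\in\mathcal S^\varepsilon(w,f)$ satisfies*
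$$
\int_0^T\psi^t(w;u'(t))\,dt+\sup_t\varphi^t(w;u(t))\le R_f:=N_1(|u_0|_V^2+\|f\|^2+1).\tag{3.2}
$$
*In particular, $u\in\mathcal W_{R_f}$.*

*Proof.* Put $p(t):=\psi^t_\varepsilon(w;u'(t))$. By (2.2) and (ψ3),
$$
p\le c_\psi+\langle\xi,u'\rangle\le c_\psi+\frac{1}{2C_1}|\xi|_{V^*}^2+\frac{C_1}2|u'|_V^2 .
$$
Since $C_1|u'|_V^2\le p+C_2$, it follows that
$$
C_1|u'|_V^2-C_2\le p\le2c_\psi+C_2+C_1^{-1}|\xi|_{V^*}^2 .
$$
Here $|\xi|_{V^*}\le|f|_{V^*}+g_0+(C_3+L_g)|u|_V$ and $|u(t)|_V^2\le2|u_0|_V^2+2T\int_0^t|u'|_V^2$. Gronwall's lemma bounds $\|u'\|^2$ by a constant times $|u_0|_V^2+\|f\|^2+1$. The same bound follows for $\sup|u|_V^2$ and $\int_0^Tp$. □

We come to the central step.

**Proposition 3.1.** *Let $\varepsilon_n\to\varepsilon$ in $[0,1]$, $w_n\to w$ in $D_0$, $f_n\to f$ in $L^2(0,T;V^*)$, and $u_n\in\mathcal S^{\varepsilon_n}(w_n,f_n)$. Then a subsequence of $\{u_n\}$ converges in $C([0,T];V)$ to an element of $\mathcal S^\varepsilon(w,f)$.*

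*Proof.* By Lemma 3.3 we may assume that $u_n\to u$ in some $\mathcal W_R$. We may also assume that $f_n\to f$ a.e., with a majorant in $L^2(0,T)$. Write $A_n:=A_{w_n}$, $\chi_n:=\chi^t_{\varepsilon_n,w_n}$, $\chi:=\chi^t_{\varepsilon,w}$ and $e_n:=u_n-u$. Put
$$
\begin{aligned}
\xi_n&:=f_n-A_nu_n-g(w_n;\cdot,u_n),\\
\zeta_n&:=f_n-A_nu-g(w_n;\cdot,u_n)=\xi_n+A_ne_n,\\
\xi&:=f-A_wu-g(w;\cdot,u).
\end{aligned}
$$
These functions have a common majorant in $L^2(0,T)$.

For every $t$ we have $e_n(t)\rightharpoonup0$. By Lemma 3.1, $\langle A_ne_n,z\rangle=\langle A_nz,e_n\rangle\to0$ for each $z\in V$. Using also (g1), we obtain for a.a. $t$
$$
A_n(t)e_n(t)\rightharpoonup0,\qquad\zeta_n(t)\to\xi(t),\qquad\xi_n(t)\rightharpoonup\xi(t)\quad\text{in }V^*.\tag{3.3}
$$
By (1.2), the inclusion for $u_n$ says that for a.a. $t$
$$
\chi_n(\xi_n)+\langle\zeta-\xi_n,u_n'\rangle\le\chi_n(\zeta)\qquad\forall\zeta\in V^*.\tag{3.4}
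$$

Choosing $\zeta=\zeta_n(t)$ gives
$$
\langle A_ne_n,e_n'\rangle\le r_n:=\chi_n(\zeta_n)-\chi_n(\xi_n)-\langle A_ne_n,u'\rangle .
$$
By (3.3) and Lemma 3.2, $\limsup r_n(t)\le0$ a.e. By (3.1), the positive parts $r_n^+$ have an integrable majorant. Hence $\int_0^Tr_n^+\to0$. Since $e_n(0)=0$, Lemma 3.1 and Gronwall's lemma yield
$$
c_0\sup_t|e_n(t)|_V^2\le\exp\big(|\alpha'|_{L^1(0,T)}\big)\int_0^Tr_n^+\,dt\to0 .
$$

Consequently $\xi_n\to\xi$ strongly, both a.e. and in $L^2(0,T;V^*)$. Fix $\zeta\in V^*$ and integrate (3.4) over an interval $I\subset(0,T)$. By Lemma 3.2, (3.1) and the weak convergence of $u_n'$,
$$
\int_I\big\{\chi(\xi)+\langle\zeta-\xi,u'\rangle-\chi(\zeta)\big\}\,dt\le0 .
$$
So the integrand is non-positive a.e. Outside one null set, this holds for all $\zeta$ in a countable dense set, and then for all $\zeta$ by continuity. By (1.2), $u\in\mathcal S^\varepsilon(w,f)$. □

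*Proof of Proposition 2.1.* Let $\varepsilon>0$. The operator $\partial_*\psi^t_\varepsilon(w;\cdot)$ is onto by coercivity, and strongly monotone with constant $2c_0\varepsilon$. Its inverse $B(t,\cdot)$ is therefore Lipschitz, uniformly in $t$, and $B(t,0)=0$ by (ψ3). This inverse is the Gâteaux derivative of $\chi^t_{\varepsilon,w}$. Thus $B(\cdot,\zeta)$ is weakly measurable by Lemma 3.2, and strongly measurable since $V$ is separable. Now (2.2) is the ordinary differential equation
$$
u'=B\big(t,f-A_wu-g(w;t,u)\big).
$$
Its right side is measurable in $t$, uniformly Lipschitz in $u$, and square integrable at $u=0$. Picard iteration gives a unique solution $S_\varepsilon(w)\in W^{1,2}(0,T;V)$ with initial value $u_0$. Letting $\varepsilon\downarrow0$ in Proposition 3.1, we get $\mathcal S(w,f)\ne\emptyset$.

By Lemma 3.3, $S_\varepsilon$ maps $D_0$ into the compact convex set $\mathcal W_{R_f}$, which is thus non-empty. It is continuous on $\mathcal W_{R_f}$ by Proposition 3.1 and uniqueness. Schauder's theorem provides $u_\varepsilon=S_\varepsilon(u_\varepsilon)$. Choose $\varepsilon_n\downarrow0$ with $u_{\varepsilon_n}\to u$ in $\mathcal W_{R_f}$. Proposition 3.1 with $w_n=u_{\varepsilon_n}$ gives $u\in\mathcal S(u,f)$. □

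## 4 The singular optimal control problem

Let $M',N>0$ be any numbers such that
$$
u\in\mathcal W_{M'}\ \text{ and }\ \|u'\|\le N\qquad\text{whenever } u\in\mathcal S(w,f),\ w\in D_0,\ f\in\mathcal F_M.\tag{4.1}
$$
By Lemma 3.3 and (2.1), this includes the choice made in [10], namely $M'=N_1(|u_0|_V^2+M^2+1)$ and $N^2\ge(M'+C_2T)/C_1$.

The set $\mathcal F_M$ is compact in $L^2(0,T;V^*)$ by Aubin's theorem, and we give it this topology. By Proposition 3.1,
$$
\mathcal A:=\{[w,f,u]\in\mathcal W_{M'}\times\mathcal F_M\times C([0,T];V)\ ;\ u\in\mathcal S(w,f)\}
$$
is compact, and $\pi_f(u)$ is continuous on it.

**Theorem 4.1** (cf. [10, Theorem 4.1]). *Assume (ψ), (φ) and (g). Then there is $f^*\in\mathcal F_M$ with $J(f^*)=d:=\inf_{\mathcal F_M}J<\infty$.*

*Proof.* By (4.1), the closed subset $\{w=u\}$ of $\mathcal A$ consists exactly of the triples $[u,f,u]$ with $f\in\mathcal F_M$ and $u\in\mathcal S(f)$. It is non-empty by Proposition 2.1. Minimize $\pi_f(u)$ on this compact set. □

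## 5 Approximations for (OP)

For $\delta\in(0,1]$ put
$$
\pi^\delta_{[w,f]}(u):=\pi_f(u)+\frac1{2\delta}\|u-w\|^2,\qquad E_\delta(w,f):=\inf_{u\in\mathcal S(w,f)}\pi^\delta_{[w,f]}(u).
$$

**Problem $(\mathrm{OP})_\delta$:** Minimize $E_\delta$ over $\mathcal W_{M'}\times\mathcal F_M$.

We denote the infimum by $d_\delta$.

**Theorem 5.1** (cf. [10, Theorem 5.1]). *Assume (ψ), (φ) and (g).*

(I) *For every $\delta\in(0,1]$, problem $(\mathrm{OP})_\delta$ has an optimal control.*

(II) *Let $\delta_n\downarrow0$, let $[w_n,f_n]$ be optimal for $(\mathrm{OP})_{\delta_n}$, and suppose that $[w_n,f_n]\rightharpoonup[w^*,f^*]$ in $L^2(0,T;V)\times L^2(0,T;V^*)$. Then $f^*$ is optimal for* (OP)*, $w^*\in\mathcal S(f^*)$, and*
$$
J(f^*)=d=\lim_{\delta\downarrow0}d_\delta .
$$

*Proof.* Convergence in $\mathcal W_{M'}$ implies weak convergence in $L^2(0,T;V)$, so $\pi^\delta_{[w,f]}(u)$ is l.s.c. on $\mathcal A$. It therefore attains its minimum on $\mathcal A$, which proves (I). For the same reason, the infimum defining $E_\delta(w,f)$ is attained.

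For (II), restricting to $\{w=u\}$ shows that $d_\delta\le d$. Choose $u_n\in\mathcal S(w_n,f_n)$ with
$$
\pi_{f_n}(u_n)+\frac1{2\delta_n}\|u_n-w_n\|^2=d_{\delta_n}\le d .
$$
A subsequence of $[w_n,f_n,u_n]$ converges in $\mathcal A$ to some $[w^*,f^*,u]$. Since $\|u_n-w_n\|^2\le2\delta_nd$, we have $u=w^*$, that is, $w^*\in\mathcal S(f^*)$. Hence
$$
d\le J(f^*)\le\pi_{f^*}(w^*)=\lim\pi_{f_n}(u_n)\le\liminf d_{\delta_n}\le d .
$$
Finally, $d_\delta$ is monotone in $\delta$, so the whole family tends to $d$. □

We turn to the viscous approximation. Let $X$ be a reflexive Banach space, densely and compactly embedded in $V$. For $\eta\in(0,1]$ put
$$
\mathcal H_N^\eta:=\{h\in W^{1,2}(0,T;V)\cap L^2(0,T;X)\ ;\ \|h\|\le N,\ \|h'\|\le N/\eta,\ |h|_{L^2(0,T;X)}\le N/\eta\}.
$$
This set contains $0$ and is compact in $L^2(0,T;V)$ by Aubin's theorem. The sets increase as $\eta\downarrow0$. Since $C^1([0,T];X)$ is dense in $L^2(0,T;V)$,
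$$
\textstyle\bigcup_\eta\mathcal H_N^\eta\ \text{ is dense in }\{h\in L^2(0,T;V)\ ;\ \|h\|\le N\}.\tag{5.1}
$$
In particular, the approximation hypothesis (H) of [10, Theorem 5.2] always holds.

For $\varepsilon\in(0,1]$ and $h\in L^2(0,T;V)$, let $u$ be the unique element of $\mathcal S^\varepsilon(w,f+\varepsilon F_0h)$, and put
$$
E_{\delta,\varepsilon}(w,f,h):=\pi^\delta_{[w,f]}(u)+\frac\varepsilon2\|h\|^2 .
$$

**Problem $(\mathrm{OP})_\delta^{\varepsilon,\eta}$:** Minimize $E_{\delta,\varepsilon}$ over $\mathcal W_{M'}\times\mathcal F_M\times\mathcal H_N^\eta$.

The problem studied in [10] is the case $\eta=\varepsilon$.

**Theorem 5.2** (corrected form of [10, Theorem 5.2]). *Assume (ψ), (φ) and (g), and fix $\delta\in(0,1]$.*

(I) *For all $\varepsilon,\eta\in(0,1]$, problem $(\mathrm{OP})_\delta^{\varepsilon,\eta}$ has an optimal control.*

(II) *There is a function $\eta_0:(0,1]\to(0,1]$, depending on $\delta$ and the data, with the following property. Let $\varepsilon_n\downarrow0$ and $0<\eta_n\le\eta_0(\varepsilon_n)$, and let $[w_n,f_n,h_n]$ be optimal for $(\mathrm{OP})_\delta^{\varepsilon_n,\eta_n}$. Then the minimal values tend to $d_\delta$, and every weak cluster point of $[w_n,f_n]$ in $L^2(0,T;V)\times L^2(0,T;V^*)$ is optimal for $(\mathrm{OP})_\delta$.*

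*If $\mathcal S(\bar w,\bar f)$ is a singleton for some optimal control $[\bar w,\bar f]$ of $(\mathrm{OP})_\delta$, one may take $\eta_0\equiv1$. In that case $\eta_n=\varepsilon_n$ is allowed.*

*Proof.* By Proposition 3.1 and uniqueness, the state depends continuously on $[w,f,h]$. So $E_{\delta,\varepsilon}$ is l.s.c. on a compact set, and (I) follows.

For (II), let $[\bar w,\bar f,\bar u]$ minimize $\pi^\delta$ on $\mathcal A$. Then $\bar u\in\mathcal S^\varepsilon(\bar w,\bar f+\varepsilon F_0\bar u')$ and $\|\bar u'\|\le N$. Hence $E_{\delta,\varepsilon}(\bar w,\bar f,\bar u')\le d_\delta+\varepsilon N^2/2$. By (5.1) and continuity in $h$, there are $\eta_0(\varepsilon)$ and $h_\varepsilon\in\mathcal H_N^{\eta_0(\varepsilon)}$ with
$$
E_{\delta,\varepsilon}(\bar w,\bar f,h_\varepsilon)\le d_\delta+\varepsilon N^2 .
$$
The minimal values $m_n$ thus satisfy $\limsup m_n\le d_\delta$. In the singleton case this holds for arbitrary $\eta_n$, because $E_{\delta,\varepsilon}(\bar w,\bar f,0)\to d_\delta$ by Proposition 3.1.

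Now let $u_n$ be the optimal states. Any subsequence has a further subsequence along which $[w_n,f_n]\to[w^*,f^*]$ in $\mathcal W_{M'}\times\mathcal F_M$. Since $\varepsilon_nF_0h_n\to0$ in $L^2(0,T;V^*)$, Proposition 3.1 allows us to assume also that $u_n\to u\in\mathcal S(w^*,f^*)$. Then
$$
d_\delta\le E_\delta(w^*,f^*)\le\pi^\delta_{[w^*,f^*]}(u)\le\liminf m_n\le d_\delta ,
$$
which proves both claims. □

## 6 A counterexample for $\eta=\varepsilon$

It is asserted in [10, Theorem 5.2(II)] that, for $\eta=\varepsilon$ and along some sequence $\varepsilon_n\to0$, the weak limits of the optimal pairs $[w,f]$ solve $(\mathrm{OP})_\delta$. This fails in general.

**Proposition 6.1.** *There are data satisfying all assumptions of [10] such that, for all $\delta,\varepsilon\in(0,1]$, the only optimal control of $(\mathrm{OP})_\delta^{\varepsilon,\varepsilon}$ is $[0,0,0]$, while $[0,0]$ is not optimal for $(\mathrm{OP})_\delta$.*

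*Proof.* Let $T=1$, $V=V^*=\ell^2$ and $u_0=0$. Let $\mathbf e_j$ $(j\ge1)$ be the unit vectors, let $I_K$ be the indicator function of the closed unit ball $K$, and put $T_j:=(2^{-j},2^{1-j}]$. Define, independently of $w$,
$$
\psi_0^t:=I_K,\qquad\psi^t(z):=I_K(z)+\sum_j2^{-j}|z_j|,\qquad\varphi^t(z):=\tfrac12|z|_V^2,
$$
$$
g(t,z):=-2^{j+1}t\,z_{j+1}\mathbf e_j\quad(t\in T_j),\qquad g(0,z):=0 .
$$
Each $g(t,\cdot)$ is linear, of rank at most one and of norm at most $4$. Thus (ψ), (φ) and (g) hold, and $F_0$ is the identity.

Define $k$ by $k(0)=0$ and $k'=\mathbf e_j$ on $T_j$. For $t\in T_j$ we have $k(t)=(t-2^{-j})\mathbf e_j+\sum_{i>j}2^{-i}\mathbf e_i$ and $g(t,k(t))=-t\mathbf e_j$. Hence
$$
-k(t)-g(t,k(t))=2^{-j}\mathbf e_j-\sum_{i>j}2^{-i}\mathbf e_i\in\partial_*\psi^t(\mathbf e_j),
$$
so $k\in\mathcal S(k,0)$. Take $u_{ad}:=k$. Then $d_\delta=E_\delta(k,0)=0$, whereas
$$
E_\delta(0,0)\ge\inf_u\tfrac12\big(\|u-k\|^2+\|u\|^2\big)=\tfrac14\|k\|^2>0 .
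$$

The state system and the estimate (3.2) involve neither $H$ nor $X$. We may therefore fix $M,N_1,M',N$ first, as in [10], and then put
$$
\mu_j:=\frac{4^{-j}}{1+3(M+N)^2},\qquad|z|_H^2:=\sum_j\mu_j^2z_j^2,\qquad|z|_X^2:=\sum_j\mu_j^{-2}z_j^2 .
$$
The corresponding weighted sequence spaces give dense compact embeddings $X\hookrightarrow V\hookrightarrow H$. Under the identification $H\subset V^*$, a functional $\zeta=(\zeta_j)$ has $|\zeta|_H^2=\sum_j\mu_j^{-2}\zeta_j^2$.

Let $f\in\mathcal F_M$, $h\in\mathcal H_N^\varepsilon$ and $q:=f+\varepsilon F_0h$. In $L^2(0,1)$ the coordinates of $q$ satisfy $|q_j|_{L^2}\le(M+N)\mu_j$ and $|q_j'|_{L^2}\le M+N$. For every $t$, therefore,
$$
q_j(t)^2\le|q_j|_{L^2}^2+2|q_j|_{L^2}|q_j'|_{L^2}\le3(M+N)^2\mu_j\le4^{-j}.
$$
This implies $q(t)\in\partial_*\psi^t(0)$, so the unique viscous state is $u\equiv0$ for every admissible control. Consequently
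$$
E_{\delta,\varepsilon}(w,f,h)=\tfrac12\|k\|^2+\tfrac12\|f\|^2+\tfrac1{2\delta}\|w\|^2+\tfrac\varepsilon2\|h\|^2 ,
$$
whose only minimizer is the admissible triple $[0,0,0]$. □

**Remark 6.1.** The gap in [10] is the diagonal step in the proof of its Proposition 5.3. There the smoothing parameter of $h$ is first sent to zero at fixed viscosity, and the two parameters are afterwards set equal. Theorem 5.2(II) keeps them apart, at the price of a non-explicit $\eta_0$. Theorems 4.1 and 5.1 of [10] are not affected.
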